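# Vulnerability of Multi-Class Convex Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with $K$ convex classes can have $K(K-1)/2$ boundary facets. Does its exposure to evasion grow that fast? We prove that it does not. Under every isotropic log-concave distribution on $\mathbb R^D$, the decision boundary of any partition into $K$ convex classes has area at most $K-1$. Moreover, a random instance lies within distance $\epsilon$ of another class with probability at most $2(K-1)\epsilon$. Both constants are optimal for every $K$ and $D$. If only one class of a binary classifier is convex, the largest possible area is $D$, up to an exponentially small error.

## 1 Introduction

Spam filters and intrusion detectors must work against people who modify their inputs in order to be misclassified. Lowd and Meek [13] formalized this as the search for a cheapest modification that changes the label of a linear classifier. Nelson et al. [15] extended the problem to binary classifiers in which one class is convex. Xiao, Stibor and Eckert [18] took up multi-class linear classifiers, in which all $K$ classes are convex. They also asked how vulnerable such a classifier can be, and tied the answer to the area of its decision boundary. The same area governs the fraction of instances that a cheap modification can disguise.

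For $K$ classes in the unit cube, [18] uses the estimate $\sqrt2(K-1)$ for this area, with a reference to Ball's theorem [3]. That theorem concerns a single hyperplane. Since every pair of classes may share a facet, it gives only a bound quadratic in $K$. The sharp linear bound is nontrivial even in the plane, where it was conjectured by Glazyrin and Morić [10] and proved by Pinchasi [16]; see also [1]. For Gaussian data a linear bound can be derived from an argument of Nazarov [14], which relies on the special form of the Gaussian density.

Less is known for a general isotropic log-concave distribution on $\mathbb R^D$. A hyperplane has area at most $1$ [7]. The boundary of one convex set has area $O(D^2)$ [11], a bound recently improved to $O(D^{3/2})$ [4] and then to the optimal order $O(D)$ [6]. These results give $O(\min\{K^2,KD\})$ for $K$ classes, and we know of no better published bound, even for linear classifiers.

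We determine the worst case exactly, assuming nothing about the classifier except that its classes are convex. Our contributions are as follows.

1. We prove that the decision boundary has area at most $K-1$ under every isotropic log-concave distribution (Theorem 2). This is optimal for all $K$ and $D$.
2. We prove that the distance from a random instance to the boundary has density at most $2(K-1)$. This gives an optimal constant for the probability of cheap evasion under any norm cost (Theorem 3). We also obtain a bound linear in $K$ on the vulnerability to linear probing defined in [18] (Corollary 1).
3. We prove that the largest possible boundary area of a single convex class lies between $D$ and $D+21e^{-D/12}$ (Theorem 4). This gives the exact asymptotics in the maximal perimeter problem of [4, 6, 11].

## 2 Problem Setup

The *feature space* $\mathcal X\subseteq\mathbb R^D$ is a closed convex set, and $|\cdot|$ is the Euclidean norm. A *unit affine function* has the form $h(\mathbf x)=\mathbf n\cdot\mathbf x-r$ with $|\mathbf n|=1$. A subset of a hyperplane is *null* if its $(D-1)$-dimensional Hausdorff measure $\mathcal H^{D-1}$ is zero.

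### 2.1 Multi-Class Convex Classifier

A classifier $f:\mathcal X\to\{1,\dots,K\}$, $K\ge2$, is *convex* if every $f^{-1}(k)$ is convex with nonempty interior. Let $\mathcal X_k$ be the closure of $f^{-1}(k)$. Multi-class linear classifiers are the basic example, but the classes need not come from any system of scores.

For $i\ne j$, fix a separating unit affine function $h_{ij}=-h_{ji}$, with $h_{ij}\le0$ on $\mathcal X_i$. Denote its gradient by $\mathbf n_{ij}$. The *decision boundary* is the union of the sets $F_{ij}=\mathcal X_i\cap\mathcal X_j\subseteq\{h_{ij}=0\}$. We shall use that

$$h_{ij}=h_{il},\ j\ne l\quad\Longrightarrow\quad F_{ij}\cap F_{il}\text{ is null}.\tag{1}$$

Otherwise this convex intersection would contain a $(D-1)$-dimensional disc. Then $\mathcal X_j$ and $\mathcal X_l$, which lie on the same side of it, would share a small half-ball.

### 2.2 Distribution of Instances

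The adversary receives a random instance $\mathbf X\in\mathcal X$ with law $\mu$ and log-concave density $\rho$. We take $\rho=0$ outside the interior of the support. Examples include Gaussians, independent exponential features, and uniform distributions on convex bodies.

Let $\Sigma$ be the covariance matrix, and let $\sigma(h)$ be the standard deviation of $h(\mathbf X)$. The law is *isotropic* if $\mathbb E\mathbf X=0$ and $\Sigma=I$. The *area* of a piece of surface $S$ is

$$\mu^+(S)=\int_S\rho\,d\mathcal H^{D-1}.$$

Auxiliary log-concave laws may be supported on an affine subspace or at a point. Log-concavity is preserved by affine maps, conditioning on convex sets, and weak limits. By Prékopa's theorem, the integrals of a log-concave function over parallel hyperplanes form a log-concave function, and log-concave variables have log-concave tail functions. See [5] for background.

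We also use the localization method of Lovász and Simonovits [12], in the following form.

**Localization theorem** (Fradelizi and Guédon [8]). *Let $\nu$ be a log-concave probability measure on a compact convex set $C$. Let $\varphi,g$ be bounded upper semicontinuous functions on $C$ with $\int\varphi\,d\nu\ge0$. Then some log-concave probability measure $\nu'$, supported on a segment or a point of $C$, satisfies $\int\varphi\,d\nu'\ge0$ and $\int g\,d\nu'\ge\int g\,d\nu$.*

### 2.3 Adversarial Cost

Changing $\mathbf x$ into $\mathbf y$ costs $\|\mathbf x-\mathbf y\|$, for an arbitrary norm. The *minimal adversarial cost* is

$$\mathrm{MAC}(\mathbf x)=\inf\{\|\mathbf x-\mathbf y\| : f(\mathbf y)\ne f(\mathbf x)\}.$$

No attack can pay less, whatever its queries or its knowledge of $f$. Cost is related to the scale of the data by

$$\Lambda=\max_{\|\mathbf z\|=1}|\Sigma^{-1/2}\mathbf z|.$$

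For the weighted $\ell_1$ cost $\sum_d c_d|z_d|$ of [13, 18], we have $\Lambda=\max_d\sqrt{(\Sigma^{-1})_{dd}}/c_d$.

## 3 Theory of Decision Boundaries

We give each side of each hyperplane a weight that depends only on $\mu$. We first show that the weighted area of a convex polyhedron is at most the measure of its complement. We then show that the two weights of a hyperplane add up to at least $\sigma(h)$. Summing over the classes gives the main theorem.

**Definition 1 (Reach).** *Let $\alpha>0$. A real random variable is $\alpha$-dominated if its law is a finite mixture of first marginals of compactly supported log-concave pairs $(\xi,Y)$, each satisfying*

$$Y\ge0,\qquad \xi\le\alpha Y,\qquad \Pr(Y>y)\le e^{-y}\quad(y\ge0).$$

*For compactly supported $\mu$, the reach $v(h)\in[0,\infty]$ is the infimum of all $\alpha$ for which $h(\mathbf X)$ is $\alpha$-dominated.*

In particular, an $\alpha$-dominated variable satisfies

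$$\Pr(\xi>t)\le e^{-t/\alpha}\qquad(t\ge0).\tag{2}$$

In the Gaussian case, Nazarov [14] charges each facet to the region swept out by its outer normals. We instead choose the regions to have prescribed masses, by a variational argument modelled on [2]. We use the convention $\infty\cdot0=0$.

**Theorem 1.** *Let $\mu$ have compact support, and let $h_1,\dots,h_N$ be distinct unit affine functions. Put $P=\bigcap_j\{h_j\le0\}$ and $m_j=\mu^+(P\cap\{h_j=0\})$. Then*

$$\sum_j v(h_j)\,m_j\le1-\mu(P).$$

*Proof.* Suppose not, and let $J=\{j:v(h_j)m_j>0\}$. For $j\in J$ choose $0<\alpha_j<v(h_j)$ so that the numbers $w_j=\alpha_jm_j$ have sum greater than $1-\mu(P)$. For $I\subseteq J$ put

$$\Omega_I=\bigcup_{j\in I}\{h_j>0\},\qquad w(I)=\sum_{j\in I}w_j.$$

Let $\kappa$ be the minimum of $\mu(\Omega_I)/w(I)$ over nonempty $I$. Taking $I=J$ shows that $\kappa<1$. Also $\kappa>0$, because $h_j(\mathbf X)\le0$ almost surely would give $v(h_j)=0$. Fix an inclusion-minimal $I$ attaining $\kappa$. There is then $\eta>0$ with

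$$\mu(\Omega_{I'})-\kappa w(I')\ge\eta\qquad\text{whenever }\emptyset\ne I'\subsetneq I.$$

For $\mathbf z\in\mathbb R^I$ consider

$$\Psi(\mathbf z)=\int_{\Omega_I}\ \max_{j\in I:\,h_j>0}(z_j+\log h_j)\,d\mu-\kappa\sum_{j\in I}w_jz_j .$$

Each $h_j(\mathbf X)$ is bounded and has a bounded density, so $C_0=\sum_{j\in I}\mathbb E\big|\log|h_j(\mathbf X)|\big|$ is finite. Thus $\Psi$ is finite and continuous. It is unchanged when a constant is added to all coordinates. If $\min_jz_j=0$, the sets $I_r=\{j:z_j>r\}$, $r\ge0$, are proper subsets of $I$, and

$$\Psi(\mathbf z)\ge\int_0^\infty\big[\mu(\Omega_{I_r})-\kappa w(I_r)\big]dr-C_0\ge\eta\max_jz_j-C_0.$$

Hence $\Psi$ has a minimizer $\mathbf z$. Put $s_j=e^{z_j}$ and define the convex sets

$$Q_j=\{h_j\ge0\}\cap\bigcap_{l\in I}\{s_jh_j\ge s_lh_l\}\quad(j\in I),\qquad Q_0=\bigcap_{l\in I}\{h_l\le0\}.$$

Distinct unit affine functions are not positive multiples of each other, so ties have measure zero. These sets therefore partition $\mathbb R^D$ up to measure zero, and $\Psi$ can be differentiated under the integral. At the minimizer we obtain $\mu(Q_j)=\kappa w_j<\alpha_jm_j$ for $j\in I$.

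The function $y\mapsto\mu^+(Q_j\cap\{h_j=y\})$ is log-concave and has positive integral. Its value at $0$ is at least $m_j$, since $P\cap\{h_j=0\}\subseteq Q_j$. Its right limit at $0$ is therefore also at least $m_j$. Conditionally on $Q_j$, the nonnegative variable $Y=h_j(\mathbf X)/\alpha_j$ thus has density at least $1$ at $0+$. Since its tail function is log-concave, $\Pr(Y>y\mid Q_j)\le e^{-y}$.

Finally, choose $k\in I$ maximizing $s_k\alpha_k$. On $Q_j$ we have

$$h_k\le\frac{s_j}{s_k}h_j=\frac{s_j\alpha_j}{s_k}Y\le\alpha_kY.$$

On $Q_0$ the inequality $h_k\le\alpha_kY$ holds with $Y=0$. On each piece of positive measure the pair $(h_k(\mathbf X),Y)$ is log-concave. Thus $h_k(\mathbf X)$ is $\alpha_k$-dominated, contrary to $\alpha_k<v(h_k)$. □

We next compare reach with standard deviation. To obtain the exact constant we use the joint log-concavity in Definition 1, as well as the tail bound (2). For $0<t\le1$ define

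$$B(t)=\max\Big\{t^2,\ \sup_{T\ge2}\,2(T+t)\Big(\frac t{T^2}-e^{-T}\Big)\Big\}.\tag{3}$$

**Lemma 1.** *Let $0<t\le1$. Let $(W,Y)$ be a compactly supported log-concave pair with $Y\ge0$, $W\le Y+t$, and $\Pr(Y>y)\le e^{-y}$ for $y\ge0$. Then*

$$\mathbb E\big[(W-1)^2\mathbf 1_{W\ge0}\big]\le1+B(t).$$

*Proof.* We first reduce to a segment. For $\delta>0$, apply localization on the support of the pair, with

$$g(w,y)=(w-1)^2\mathbf 1_{w\ge0},\qquad\varphi(w,y)=\mathbf 1_{y\le\delta}-(1-e^{-\delta}).$$

The resulting law has $\Pr(Y>\delta)\le e^{-\delta}$. By log-concavity, $\Pr(Y>y)\le e^{-y}$ for all $y\ge\delta$. Take a weak limit along a sequence $\delta\to0$. It is log-concave, is supported on a segment or a point, and satisfies all the hypotheses. Its integral of $g$ is at least the original one, by upper semicontinuity. It suffices to treat this law.

If $Y$ is constant, then $Y=0$, so $W\le1$ and the claim is clear. Otherwise $Y$ has a density, its support is an interval starting at $0$, and $W$ is an affine function of $Y$. If this function is nonincreasing, then again $W\le t\le1$.

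Assume that it is increasing and that $\Pr(W\ge0)>0$. Then $\{W\ge0\}=\{Y\ge y_0\}$ for some $y_0\ge0$. With $u=t+y_0$, this event has probability at most $e^{t-u}$.

The function $e^y\Pr(Y>y)$ is log-concave on $[0,\infty)$ and maximal at $0$, so it is nonincreasing. Conditionally on $Y\ge y_0$, the variable $Z=Y-y_0$ is therefore distributed as $\min(\mathcal E,T)$. Here $\mathcal E$ is standard exponential, and $T$ is independent of it, positive, and at most the essential supremum of $Z$.

Fix $T$. Then

$$\mathbb EZ=1-e^{-T},\qquad\mathbb EZ^2=2\,\mathbb EZ-2Te^{-T}=A_TT^2,\qquad A_T=2\int_0^1xe^{-Tx}dx\le\frac2{T^2}.$$

On $[0,T]$, the variable $W$ is a nondecreasing affine function of $Z$ with $0\le W\le Z+u$. Such functions form a quadrilateral with vertices

$$0,\qquad u,\qquad Z+u,\qquad(1+u/T)Z.$$

The quantity $\mathbb E(W-1)^2$ is convex in $W$. At the first three vertices it is at most $1+u^2$, using $\mathbb EZ^2\le2\mathbb EZ\le2$ for the third. At the fourth it equals $1+G_T(u)$, where

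$$G_T(u)=(T+u)(A_Tu-2e^{-T}).$$

If $T\le1$, the fourth function takes values in $[0,1+u]$, so $G_T(u)\le u^2$. If $1\le T\le2$, then $A_T\le2-4/e<0.53$ and $2e^{-T}>0.27$. Hence

$$G_T(u)\le\max\{0,(2+u)(0.53u-0.27)\}\le u^2,$$

because $0.47u^2-0.79u+0.54$ has negative discriminant. If $T\ge2$, then

$$G_T'(u)=\frac{2G_T(u)}{T+u}+\frac{2(1-e^{-T})}T\le G_T(u)_++1,$$

so $e^{-u}(1+G_T(u)_+)$ is nonincreasing in $u$. The function $e^{-u}(1+u^2)$ is also nonincreasing. Since $u\ge t$, the expectation in the lemma is at most

$$e^{t-u}\max\Big\{1+u^2,\ 1+\sup_{T\ge2}G_T(u)_+\Big\}\le\max\Big\{1+t^2,\ 1+\sup_{T\ge2}G_T(t)_+\Big\}\le1+B(t).\qquad\square$$

**Lemma 2.** *If $\xi$ is $\alpha$-dominated and $-\xi$ is $\beta$-dominated, then $\operatorname{Var}\xi\le(\alpha+\beta)^2$. Consequently,*

$$v(h)+v(-h)\ge\sigma(h).$$

*Proof.* By symmetry and scaling, assume $\alpha=1$ and $0<\beta\le1$. For $0<t\le1$ put $W=\xi+t$, so that $\operatorname{Var}\xi\le\mathbb E(W-1)^2$.

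Lemma 1, applied to each component of the mixture, bounds the contribution of $\{W\ge0\}$ by $1+B(t)$. By (2), $-\xi$ is stochastically smaller than $\beta\mathcal E$. The function $x\mapsto(1+x-t)^2\mathbf 1_{x>t}$ is nondecreasing, so the contribution of $\{W<0\}$ is at most $e^{-t/\beta}\,\mathbb E(1+\beta\mathcal E)^2$. It remains to find $t$ with

$$B(t)+(1+2\beta+2\beta^2)e^{-t/\beta}\le2\beta+\beta^2.\tag{4}$$

*Case 1: $\beta\ge2e^{-2}$.* Take $t=\sqrt\beta>1/2$. The expression under the supremum in (3) is at most

$$\frac{2t}T+\frac{2t^2}{T^2}-2Te^{-T}.$$

For $T\ge5$ this is at most $(4/5+2/25)t^2<t^2$. For $2\le T\le5$, computing the discriminant in $t$ shows that it is at most $t^2$ provided $2T(T^2-2)e^{-T}\ge1$. This last function is log-concave on $[2,5]$, and its endpoint values $8e^{-2}$ and $230e^{-5}$ exceed $1$.

Thus $B(t)=\beta$, and (4) becomes $e^s\ge2+1/(\beta+\beta^2)$ with $s=\beta^{-1/2}\ge1$. This holds because

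$$2+\frac1\beta-\frac1{1+\beta}\le s^2+\frac32\le e^s.$$

The last inequality is true at $s=1$, and $e^s-s^2$ is increasing.

*Case 2: $\beta<2e^{-2}$.* Write $\beta=\theta e^{-\theta}$ with $\theta>2$, and take $t=\theta\beta=\theta^2e^{-\theta}$. Then $t<0.55$ and $\beta^2<0.08$. After division by $\beta$, (4) reads

$$\frac{B(t)}\beta+\frac{1+2\beta+2\beta^2}\theta\le2+\beta.\tag{5}$$

If $B(t)=t^2$, the first term is $\theta^3e^{-\theta}\le27e^{-3}<1.35$ and the second is less than $0.58+\beta$. So (5) holds.

Now consider the supremum in (3). Values $2\le T\le\theta$ give nonpositive terms, since $T^2e^{-T}\ge t$ there. For $T=\theta+x$ with $x\ge0$,

$$2\Big(1+\frac tT\Big)\Big(\frac tT-Te^{-T}\Big)\le2\beta(1+\beta)\Big(\frac\theta{\theta+x}-e^{-x}\Big)_+\le2\beta(1+\beta)\Big(1-\frac1\theta\Big).$$

The last step uses $x/(\theta+x)+e^{-x}\ge1/\theta$. For $x\ge2$ the first summand suffices. For $x\le2$ the summands are at least $x/(2\theta)$ and $(2-x)/e\ge(2-x)/(2\theta)$, respectively.

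When the supremum determines $B(t)$, the left side of (5) is therefore at most

$$2+\beta+\frac{t+2\beta^2-1}\theta<2+\beta.\qquad\square$$

We combine the two estimates in a form that will be used twice. Let $A_1,\dots,A_N$ be closed convex sets. A *wall* consists of two indices $p\ne q$, a Borel set $S\subseteq A_p\cap A_q$, and a unit affine function $h$ with $h\le0$ on $A_p$ and $h\ge0$ on $A_q$. Its *outer function* is $h$ at $p$ and $-h$ at $q$.

**Lemma 3.** *Consider finitely many walls. Suppose that any two with the same outer function at the same index meet in a null set. Then, whether or not $\mu$ has compact support,*

$$\sum_{\text{walls}}\sigma(h)\,\mu^+(S)\le\sum_{n=1}^N\big(1-\mu(A_n)\big).$$

*Proof.* Suppose first that the support is compact. The distinct outer functions at $n$ define a polyhedron containing $A_n$. The walls with a given outer function lie in the corresponding face and have null overlaps. By Theorem 1, the areas of the walls at $n$, weighted by the reach of their outer functions, sum to at most $1-\mu(A_n)$.

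Sum over $n$. Each wall receives weight $v(h)+v(-h)$, which is at least $\sigma(h)$ by Lemma 2.

In general, condition $\mu$ on the open ball of radius $R$ and let $R\to\infty$. Each of the finitely many terms converges. □

**Theorem 2.** *For every convex classifier with $K$ classes and every log-concave $\mu$,*

$$\sum_{i<j}\sigma(h_{ij})\,\mu^+(F_{ij})\le K-1.$$

*In particular, if $\mu$ is isotropic, the decision boundary has area at most $K-1$.*

*Proof.* Apply Lemma 3 to $\mathcal X_1,\dots,\mathcal X_K$, with walls $(F_{ij},h_{ij})$ for $i<j$. The overlap condition is (1), and $\sum_k\mu(\mathcal X_k)=1$. □

For $K=2$, Theorem 2 is the known sharp bound for a hyperplane [7]. Section 5 shows that it is sharp for every $K$.

## 4 Vulnerability to Evasion Attack

Boundary area describes attacks of vanishing cost. For a finite budget, we apply Lemma 3 to shrunken and enlarged classes together. In the next theorem the classifier is defined on all of $\mathbb R^D$, as a linear classifier is. Confining the adversary to a smaller set, such as a box, only raises the cost.

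**Theorem 3.** *Let $f$ be a convex classifier on $\mathbb R^D$ with $K$ classes. If $\mu$ is isotropic, the Euclidean distance $d(\mathbf X)$ to the decision boundary has a density bounded by $2(K-1)$. For any log-concave $\mu$, any norm cost and any $\epsilon>0$,*

$$\Pr\big(\mathrm{MAC}(\mathbf X)\le\epsilon\big)\le2(K-1)\Lambda\epsilon .$$

*Proof.* Since the classes cover $\mathbb R^D$, we have $\mathcal X_i=\bigcap_{l\ne i}\{h_{il}\le0\}$. For $s>0$ and $i\ne j$ define

$$\mathcal X_i^{\pm s}=\bigcap_{l\ne i}\{h_{il}\le\pm s\},\qquad S_{ij}(s)=\mathcal X_i^{-s}\cap(F_{ij}-s\,\mathbf n_{ij}).$$

Let $\mathbf x\in\mathcal X_i$ have $d(\mathbf x)=s$. The ball of radius $s$ about $\mathbf x$ lies in $\mathcal X_i$ and touches some $F_{ij}$. The hyperplane $\{h_{ij}=0\}$ is tangent to it, so the point of contact is $\mathbf x+s\mathbf n_{ij}$. Thus $\mathbf x\in S_{ij}(s)$.

The set $S_{ij}(s)$ lies in $\{h_{ij}=-s\}$, and $\Pr(d(\mathbf X)=0)=0$. Fubini's theorem gives, for every Borel set $E\subseteq(0,\infty)$,

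$$\Pr(d(\mathbf X)\in E)\le\int_E\sum_{i\ne j}\mu^+(S_{ij}(s))\,ds.\tag{6}$$

Fix $s$. Each $S_{ij}(s)$ is a wall between $\mathcal X_i^{-s}$ and $\mathcal X_j^{+s}$, with outer functions $h_{ij}+s$ and $h_{ji}-s=-(h_{ij}+s)$. The overlap condition follows from (1) by translation. For isotropic $\mu$, Lemma 3 gives

$$\sum_{i\ne j}\mu^+(S_{ij}(s))\le2K-\sum_i\big[\mu(\mathcal X_i^{-s})+\mu(\mathcal X_i^{+s})\big].$$

Every point belongs to at least two of these $2K$ sets. Indeed, a point of $\mathcal X_i$ lies in $\mathcal X_i^{+s}$. If it is not in $\mathcal X_i^{-s}$, it is within distance $s$ of another class $\mathcal X_j$ and lies in $\mathcal X_j^{+s}$. The integrand in (6) is therefore at most $2K-2$.

For general $\mu$, apply the map $\mathbf x\mapsto\Sigma^{-1/2}(\mathbf x-\mathbb E\mathbf X)$. It preserves convexity, and it turns a modification of cost $\epsilon$ into one of length at most $\Lambda\epsilon$. □

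We now return to the measure proposed in [18]. Let $\mathcal X$ be bounded. Draw a line from the motion-invariant measure, conditioned to meet $\mathcal X$, and let $Z$ be the number of classes it meets. The *vulnerability to linear probing* is $\mathbb EZ$.

**Corollary 1.** *Every convex classifier on $[0,1]^D$ satisfies*

$$\mathbb EZ\le1+\frac{\sqrt{12}\,(K-1)}D.$$

*On any convex body $\mathcal X$ whose largest hyperplane section has measure $M$,*

$$\mathbb EZ\le1+\frac{2\sqrt{12}\,(K-1)M}{\mathcal H^{D-1}(\partial\mathcal X)}.$$

*Proof.* By Crofton's formula [17], the line meets $\mathcal X_k$ with probability $\mathcal H^{D-1}(\partial\mathcal X_k)/\mathcal H^{D-1}(\partial\mathcal X)$. Hence

$$\mathbb EZ=1+\frac{2\sum_{i<j}\mathcal H^{D-1}(F_{ij})}{\mathcal H^{D-1}(\partial\mathcal X)}.\tag{7}$$

Apply Theorem 2 to the uniform distribution on $\mathcal X$. For the cube, $\sigma(h)=1/\sqrt{12}$ for every $h$, and the surface area is $2D$. In general $h(\mathbf X)$ has density at most $M/\mathrm{vol}(\mathcal X)$. A uniform law minimizes variance under a bound on the density, so $\sigma(h)\ge\mathrm{vol}(\mathcal X)/(\sqrt{12}M)$. □

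Finally, consider the convex-inducing classifiers of [15], where only one of two classes is convex. Here the worst case depends on the dimension. We combine Theorem 1 with a dilation estimate of the kind used in [4, 11, 14].

**Theorem 4.** *Let $\Gamma_D$ be the supremum of $\mu^+(\partial P)$ over isotropic log-concave $\mu$ and convex bodies $P\subset\mathbb R^D$. Then*

$$D\le\Gamma_D\le D+21e^{-D/12}.$$

*Proof.* For the lower bound, take independent centered standard exponential features and $P=[-1+\delta,1/\delta]^D$, and let $\delta\to0$.

For the upper bound we may assume that $P$ is a polytope. This is because $\rho$ is lower semicontinuous, and the measures $\mathcal H^{D-1}|_{\partial P}$ converge weakly under Hausdorff approximation [17]. Let the facets be given by $h_j=\mathbf n_j\cdot\mathbf x-r_j$, with areas $m_j$. Put $m=\sum_jm_j$ and $q=1-\mu(P)$. If $q=0$ then $m=0$, so assume $q>0$.

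We first show that an isotropic log-concave variable $\xi$ satisfies

$$\lambda:=\Pr(\xi>r)>(1-r)/14\qquad(0\le r<1).\tag{8}$$

Grünbaum's inequality $\Pr(\xi>0)\ge1/e$ [5] and log-concavity give $\Pr(\xi>r+x)\le e\lambda\Pr(\xi>x)$ for $x\ge0$. Thus $\mathbb E(\xi-r)_+\le e\lambda/2$ and $\mathbb E(\xi-r)_+^2\le e\lambda$.

A nonnegative log-concave variable $U$ has a submultiplicative tail function, and hence $\mathbb EU^2\le2(\mathbb EU)^2$. Applying this to $r-\xi$ conditioned on $\xi\le r$ gives

$$(1-\lambda)(1+r^2-e\lambda)\le2(r+e\lambda/2)^2.$$

Therefore $1-r^2\le(2+3e+e^2/2)\lambda$, which implies (8).

Put $\delta=q/4$. If $r_j<1-\delta$, then (8) gives

$$\Pr\big(h_j(\mathbf X)>(1-r_j)/2\big)\ge\Pr(\mathbf n_j\cdot\mathbf X>1-\delta/2)>\delta/28.$$

The left side still exceeds $\delta/28$ after conditioning $\mu$ on a large ball. For the conditioned measure, (2) gives $v(h_j)\ge(1-r_j)/(2\log(28/\delta))$. Apply Theorem 1 and let the radius tend to infinity. Since the remaining facets have $r_j\ge1-\delta$, we obtain

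$$(1-q/4)\,m\le\sum_jr_jm_j+2q\log(112/q).\tag{9}$$

Next write $\rho=e^{-V}$. Along a ray $s\mapsto s\mathbf u$ inside the support, convexity of $V$ gives, almost everywhere,

$$\frac d{ds}\big[s^D\rho(s\mathbf u)\big]\le s^{D-1}\rho(s\mathbf u)\big(D+V(0)-V(s\mathbf u)\big).$$

On leaving the support, $s^D\rho(s\mathbf u)$ can only jump down. Integrate over the part of each ray inside $P$, and then over unit vectors $\mathbf u$. On the $j$th facet we have $s^Dd\mathbf u=|r_j|\,d\mathcal H^{D-1}$, and the ray exits or enters $P$ according as $r_j$ is positive or negative. Also $V(0)\le\mathbb EV$, by Jensen's inequality. Hence

$$\sum_jr_jm_j\le\int_P(D+V(0)-V)\,d\mu\le D(1-q)+\int_{P^c}(V-\mathbb EV)\,d\mu.$$

Fradelizi, Madiman and Wang [9] proved that $\mathbb Ee^{\tau(V-\mathbb EV)}\le e^{-\tau D}(1-\tau)^{-D}$ for $\tau<1$. Taking $\tau=1/2$ and using Jensen's inequality on $P^c$ gives

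$$\int_{P^c}(V-\mathbb EV)\,d\mu\le(2\log2-1)Dq+2q\log(1/q).$$

Substitute these bounds in (9). Since $7/4-2\log2>1/3$ and $q\log(c/q)\le c/e$ for $c>0$,

$$(1-q/4)(m-D)\le4q\log\frac{\sqrt{112}\,e^{-D/12}}q\le\frac{4\sqrt{112}}e\,e^{-D/12}.$$

As $1-q/4\ge3/4$, we conclude that $m\le D+21e^{-D/12}$. □

Outer parallel bodies are convex, so by the coarea formula the same upper bound holds when perimeter is defined as Minkowski content, as in [4].

## 5 Examples

We evaluate the bounds on three linear classifiers. In the first two, the features are independent standard exponentials, whose law is isotropic after a translation.

### 5.1 Thresholds on One Feature

Let $f$ divide $\mathbb R^D$ at $x_1=2\epsilon,4\epsilon,\dots,2(K-1)\epsilon$. Its boundary has area $\sum_{k=1}^{K-1}e^{-2k\epsilon}$, which tends to $K-1$ as $\epsilon\to0$. Moreover,

$$\Pr(d(\mathbf X)\le\epsilon)=e^{-\epsilon}\big(1-e^{-2(K-1)\epsilon}\big)=(1-o(1))\,2(K-1)\epsilon.$$

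The constants in Theorems 2 and 3 are thus optimal for every $K$ and $D$.

The constant $2(K-1)\Lambda$ is also optimal for every prescribed norm and covariance. Rotate this example so that its first axis points along $\Sigma^{-1/2}\mathbf z$, where $\mathbf z$ attains $\Lambda$, and then apply $\Sigma^{1/2}$.

### 5.2 The Smallest Feature

Let $D=K$ and $f(\mathbf x)=\operatorname{argmin}_kx_k$. All pairs of classes are adjacent, and each hyperplane $\{x_i=x_j\}$ has area $1/\sqrt2$. Any bound that adds up whole hyperplanes is therefore quadratic in $K$. However,

$$\mu^+(F_{ij})=\sqrt2\int_0^\infty e^{-Ks}ds=\frac{\sqrt2}K,$$

so the total area is $(K-1)/\sqrt2$.

### 5.3 Slices of the Cube

Cut $[0,1]^D$ by $K-1$ hyperplanes parallel to a face. By (7), $\mathbb EZ=1+(K-1)/D$, so Corollary 1 has the right order in both parameters. The example also shows that the constant in the bound $1+\sqrt2(K-1)/(2D)$ stated in [18] must be increased, since each interior facet bounds two classes and counts twice in (7).

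## 6 Conclusions

Under isotropic log-concave data, the worst-case boundary area of $K$ convex classes is exactly $K-1$, whatever the dimension and however many pairs of classes are adjacent. The fraction of instances that can be disguised at Euclidean cost $\epsilon$ is at most $2(K-1)\epsilon$, even for an adversary who knows the classifier. One nonconvex class is enough to raise the worst-case area to about $D$.

These constants are optimal over the family of log-concave distributions. We do not claim that they are optimal for each particular distribution, or that the factor $\sqrt{12}$ in Corollary 1 is best possible. A natural next step is to treat heavy-tailed and discrete features, such as word counts.
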